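# Minimax rates for nonparametric estimation of state-dependent delays in stochastic delay equations with unknown feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

One trajectory of the equation

$$dX(t)=B\big(X_t,\,X(t-\tau(X_t))\big)\,dt+dW(t)$$

is observed continuously up to time $T$, where $X_t$ denotes the past segment. The delay functional $\tau$ and the feedback functional $B$ are both unknown. We assume that $B$ is Lipschitz, that its derivative in the delayed value is Lipschitz and nondegenerate, that $\tau$ is bounded and bounded away from zero, and that the segments have bounded first moments. In this class $B$ cannot be estimated at any polynomial rate. Nevertheless, for the two standard kinds of state dependence, $\tau$ can be estimated at the same rate as if $B$ were known.

For delays $\vartheta(X(t))$ with $\vartheta$ Lipschitz and of Hölder order $\beta\ge1$, the minimax rate in the uniform norm on a compact interval is $(\log T/T)^{\beta/(\beta+1)}$. For threshold delays with a Lipschitz velocity of Sobolev order $s\ge1$, known outside a compact interval, the minimax $L^2$-rate is $T^{-s/(s+2)}$, and it is attained adaptively. The rates hold in probability. They are faster than $T^{-1/2}$ for $\beta>1$ and $s>2$, respectively.

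Keywords: stochastic delay equations; state-dependent delay; threshold delay; midpoint displacement; illposed problem; minimax rates

AMS subject classification: 62G20, 62M09, 34K43, 34K50

## 1 Introduction

In many systems with memory, the length of the memory depends on the state. A signal needs longer when it has to travel farther, and cells mature at a speed regulated by the size of their population. Equations with state-dependent delay describe such effects, and their deterministic theory is highly developed (cf. [HKWW06]).

With the segments $X_t(s)=X(t+s)$, $s\in[-r,0]$, and a standard Brownian motion $W$, we consider

$$dX(t)=f(X_t)\,dt+dW(t),\qquad f(\varphi)=B\big(\varphi,\varphi(-\tau(\varphi))\big).\tag{1.1}$$

The two standard forms of $\tau$ are the *explicit delay*

$$\tau(\varphi)=\vartheta(\varphi(0))\tag{1.2}$$

and the *threshold delay* $\tau_v$, which is determined by a positive velocity $v$ through

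$$\int_{-\tau_v(\varphi)}^0v(\varphi(s))\,ds=1.\tag{1.3}$$

Reiß [Reiss00] studied how well the memory of an affine equation can be recovered from one trajectory. For the drift $\int X(t+s)g(s)\,ds$ with $g$ in a Sobolev ball of order $s>1/2$, he found an illposed problem with minimax rate $T^{-s/(2s+3)}$. We ask the same question for (1.1). The first argument of $B$ may carry such a weight $g$ as well as any other Lipschitz dependence on the past. Estimating the whole drift and reading off the delay is then of little use, because the drift admits no polynomial rate (Remark 6.3). Our estimator will instead be derived from the following local quantity.

**1.1. Definition.** The *midpoint displacement* at time $t$, lag $u$ and bandwidth $h$ is

$$\Delta(t,u):=X(t-u)-\tfrac12\big(X(t-u-h)+X(t-u+h)\big).$$

For Brownian motion, $\Delta(t,u)$ is independent of the path outside the window $[t-u-h,t-u+h]$, as in Lévy's construction. Section 3 shows that enough of this independence survives for (1.1). The covariance of $\Delta(t,u)$ with the present drift has a term of order $h$ when the delayed time falls into the window. All other dependence on the past contributes only $O(h^{1.06})$.

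A deviation inequality in section 4 then leads to the general result, Theorem 5.1. It applies to Lipschitz delay functionals whose delayed time does not stall, within the model class of Definition 2.3:

> *Let a list of at most $e^{cTh}$ candidate delays be given, one of which approximates $\tau$ to a small multiple of $h$. Without knowing $B$, one can select a candidate that, with high probability, is within $2h$ of $\tau$ on all but a prescribed small proportion of the segments.*

The entropy of a class of delays thus has to be balanced against $Th$, whereas $Th^2$ appears in regular problems. Within the same model class, Theorems 5.3, 5.5 and 6.2 give the following rates in probability:

> *For explicit delays of Hölder order $\beta\ge1$, the minimax rate in the uniform norm on a compact interval is $(\log T/T)^{\beta/(\beta+1)}$.*
>
> *For Lipschitz velocities of Sobolev order $s\ge1$ that equal one outside a compact interval, the minimax rate in $L^2$ is $T^{-s/(s+2)}$. One estimator attains it for all $s$ in a given bounded range.*
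>
> *Neither rate can be improved for any bounded feedback, even if this feedback is known.*

The threshold problem is illposed, since $v$ is seen only through its integral against a local time. The natural distance is the $H^{-1}$-norm, as for the affine equation, but here it enters the information to the first power. In this norm the estimator also yields honest confidence balls whose radius adapts over any bounded range of smoothness. The analogous property fails in the white noise model [Li89, RobVaart06].

Earlier statistical work concerns delays that do not depend on the state. Küchler and Kutoyants [KüchKuto00] found the rate $T^{-1}$ for a constant delay in a linear equation, which is due to the roughness of the delayed path. Related parametric results are in [GushKüch11] and [Kuto21]. Corollary 5.2 obtains this rate with $B$ unknown. For affine equations, adaptive estimation of the weight is treated in [Reiss05] and estimation of the length of its support in [Reiss04]. State-dependent delays have been fitted numerically [MSMC23], but we know of no convergence rates for them.

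Locating a lag through correlations of increments is an idea used in [Siefert07] and, for lead-lag models, in [HRY13]. The exponent $\beta/(\beta+1)$ is the one for boundaries in images [KorTsy93]. Here the image lies in the plane of state and lag, and the boundary is the graph of $\vartheta$. Our estimator uses constants depending on the model class and searches over large finite sets. We make no claim of computational efficiency.

We write $\mathcal C=C([-r,0])$ and $\Lambda(x)=(1-|x|)_+$. The integral of $F$ against a measure $\nu$ is $\nu(F)$. The relation $\lesssim$ denotes an inequality up to a constant that depends only on the fixed class constants, the level $K$ introduced below and the exponents of the norms involved.

## 2 Equations with state-dependent delay

Fix $r>0$, $r_0\in(0,r/2)$ and $L\ge1$. Let $\mathcal L$ be the set of functions $F:\mathcal C\times\mathbb R\to\mathbb R$ with

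$$|F(\varphi,y)-F(\psi,z)|\le L\big(|\varphi(0)-\psi(0)|+\|\varphi-\psi\|_{L^2}+|y-z|\big).$$

**2.1. Definition.** A *feedback* is a function $B\in\mathcal L$ with $|B(0,0)|\le L$ that is differentiable in $y$ with $\partial_yB\in\mathcal L$.

A delay $\tau:\mathcal C\to[r_0,r-r_0]$ is *admissible* if

$$|\tau(\varphi)-\tau(\psi)|\le L\big(|\varphi(0)-\psi(0)|+\|\varphi-\psi\|_{L^1}\big)\tag{2.1}$$

and if, for a Brownian motion $X$ with any starting point, every interval $I$ and every $p\in\mathbb N$,

$$\mathbb E\Big[\big(\mathrm{Leb}\{s\in[2r,4r]:s-\tau(X_s)\in I\}\big)^p\Big]\le p!\,\big(L|I|^{1/2}\big)^p.\tag{2.2}$$

Condition (2.2) says that the delayed time does not stall. It need not be monotone.

**2.2. Example.** The following delays are admissible for sufficiently large $L$.

(a) Take (1.2) with a Lipschitz function $\vartheta:\mathbb R\to[r_0,r-r_0]$. To check (2.2) we may assume $|I|\le1$. For each $x$, the set $\{s:s-\vartheta(x)\in I\}$ has length $|I|$. For times in $[|I|,4r]$, the Brownian transition density is at most $(2\pi|I|)^{-1/2}e^{-(x-x_0)^2/8r}$. From any starting point in space and time, the expected time spent in $\{(s,x):s-\vartheta(x)\in I\}$ is therefore $\lesssim|I|^{1/2}$. Expanding the $p$-th power and using the Markov property gives (2.2).

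(b) Take (1.3) with a Lipschitz function $v:\mathbb R\to[\frac12,2]$, where $r_0\le\frac12$ and $r\ge2+r_0$. Then (2.1) follows directly from (1.3). The derivative of $s-\tau_v(X_s)$ equals $v(X(s))/v(X(s-\tau_v(X_s)))\ge\frac14$, which gives (2.2).

Let $\nu_x$ be the law on $\mathcal C$ under which $z\mapsto\varphi(-z)$ is a Brownian motion starting at $x$. Put $\nu=\int\nu_x\,dx$. By time reversal, $\nu$ also describes a forward Brownian motion whose value at $-r$ is distributed according to Lebesgue measure. For an interval $J$ of length $\delta$, put $\nu_J=\delta^{-1}\int_J\nu_x\,dx$. The sensitivity of the drift to the delayed value is

$$D(\varphi):=\partial_yB\big(\varphi,\varphi(-\tau(\varphi))\big),\qquad |D|\le L.$$

**2.3. Definition.** Fix a function $\omega$ with $\omega(K,a)\to0$ as $a\downarrow0$ for every $K$. The class $\mathcal P$ consists of all weak solutions of (1.1), with a feedback $B$ and an admissible delay $\tau$, such that

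$$\sup_{t\ge0}\mathbb E\|X_t\|_\infty\le L,\tag{2.3}$$

$$\sup_{|x|\le K}\nu_x(|D|\le a)\le\omega(K,a),\qquad K,a>0.\tag{2.4}$$

The drift has linear growth, so weak solutions exist and are unique in law by Girsanov's theorem. Neither stationarity nor mixing is assumed.

Some condition like (2.4) is needed, because $\tau$ has no effect when $\partial_yB=0$. For the delays of Example 2.2 it holds if $|\partial_yB(\varphi,y)|\ge m(y)$ for a continuous $m\ge0$ whose zero set is Lebesgue null. Indeed, $\varphi(-\tau(\varphi))$ has a bounded density under $\nu_x$. It is Gaussian in (a), and in (b) it is the value at time one of a uniformly elliptic diffusion with Lipschitz coefficient. The class therefore covers stable linear feedback, with or without an additional $L^2$-weight, as well as the Mackey-Glass feedback $-\kappa\varphi(0)+y/(1+y^{10})$, $\kappa>0$.

We now divide the observation into blocks. Fix $K\ge2$, let $T\ge4r$, and put $n=\lfloor T/4r\rfloor$, $t_k=4rk$ and $I_k=[t_k+3r,t_{k+1}]$ for $0\le k<n$. For $t\in I_k$ define the cut-off

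$$\chi(t):=\min\Big\{1,\Big(K+1-\max_{t_k-r\le s\le t}|X(s)|\Big)_+\Big\}.$$

When a single block is studied, we condition on $\mathcal F_{t_k}$, shift time so that $t_k=0$, and write $\mathbb E$ for the conditional expectation. Under $\mathbb P^0$ the given initial segment is continued by a Brownian motion, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P^0)$.

Let $\tilde f$ be $f$ truncated at $\pm\sup\{|f(\varphi)|:\|\varphi\|_\infty\le K+3\}$, and set

$$\Phi_t:=\exp\Big(\int_0^t\tilde f(X_s)\,dX(s)-\frac12\int_0^t\tilde f(X_s)^2ds\Big).$$

By Girsanov's theorem, $\mathbb E[Y]=\mathbb E^0[Y\Phi_t]$ for every functional $Y$ of the path up to time $t$ that vanishes unless $\max_{[-r,t]}|X|\le K+2$.

For fixed $\lambda\in\mathbb R$, the power $\Phi_t^\lambda$ is at most a constant times the Girsanov density of the bounded drift $\lambda\tilde f$. Under a bounded drift, expected local times are bounded by Tanaka's formula. Hence

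$$\mathbb E^0[\Phi_t^\lambda]\lesssim1\quad(t\le4r),\qquad\int_0^{4r}\mathbb E^0\big[\Phi_t^\lambda\mathbf 1_J(X(t))\big]dt\lesssim\delta.\tag{2.5}$$

The place of a stationary law is taken by the random measure

$$\Pi_J(F):=\frac1{n\delta}\sum_{k<n}\int_{I_k}\mathbb E\big[\chi(t)\mathbf 1_J(X(t))F(X_t)\,\big|\,\mathcal F_{t_k}\big]dt.$$

Let $\mathcal C_K=\{\|\varphi\|_\infty\le K-1\}$, and let $\mathcal G$ be the event that $X_{t_k}\in\mathcal C_K$ for at least half of the indices $k<n$. By (2.3) and Markov's inequality,

$$\mathbb P(\mathcal G^c)\le2L/(K-1).\tag{2.6}$$

**2.4. Lemma.** *Simultaneously for all measurable $F:\mathcal C\to[0,1]$ we have $\Pi_J(F)\lesssim\nu_J(F)^{1/2}$, and on $\mathcal G$ we have $\nu_J(F\mathbf 1_{\mathcal C_K})\lesssim\Pi_J(F)^{1/2}$.*

*Proof.* Consider one block and $t\in[3r,4r]$. Under $\mathbb P^0$ the density of $X(t-r)$ is bounded, so the law of $X_t$ is at most a constant times $\nu$. The Cauchy-Schwarz inequality and (2.5) with $\lambda=2$ give

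$$\int_{3r}^{4r}\mathbb E^0[\chi\mathbf 1_JF\Phi_t]\,dt\lesssim(\delta\nu_J(F))^{1/2}\delta^{1/2}.$$

This proves the first bound.

Now suppose that the block starts in $\mathcal C_K$. At time $t-r$, Brownian motion killed outside $[-K,K]$ has a density that is bounded below on $[-K+1,K-1]$. By (2.5) with $\lambda=-1$,

$$\delta\nu_J(F\mathbf 1_{\mathcal C_K})\lesssim\int_{3r}^{4r}\mathbb E^0[\chi\mathbf 1_JF]\,dt\lesssim\delta^{1/2}\Big(\int_{3r}^{4r}\mathbb E^0[\chi\mathbf 1_JF\Phi_t]\,dt\Big)^{1/2}.$$

Squaring and summing over these blocks gives the second bound. $\square$

## 3 Properties of the midpoint displacement

We work on one block. Fix $t\in[3r,4r]$, a lag $u\in U:=[r_0/4,r-r_0/4]$ and $h\le\min(r_0/8,1)$. The window $I=[t-u-h,t-u+h]$ is contained in $(t-r,t)$.

Let $\bar X$ be the path obtained by replacing $X$ on $I$ by its chord, and put

$$b:=X-\bar X,\qquad\Omega_0:=\{\|b\|_\infty\le1\}.$$

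Then $\Delta=\Delta(t,u)=b(t-u)$. Under $\mathbb P^0$, the process $b$ is a Brownian bridge on $I$ and is independent of $\bar X$. From now on $h$ is so small that $\mathbb P^0(\Omega_0)\ge\frac12$.

Since $\Delta$ has size $h^{1/2}$ and the covariance to be detected has size $h$, we need the window to influence the likelihood by less than $h^{1/2}$. The likelihood cannot be differentiated in the path, because this would differentiate $X$ at the delayed time. We resample the window instead.

**3.1. Lemma.** *Let $\bar\Phi=\mathbb E^0[\Phi_t\mid\bar X]$. Then $\|\Phi_t-\bar\Phi\|_p\lesssim h^{0.56}$ for every $p<\infty$.*

*Proof.* Let $b'$ be an independent copy of $b$. Put $X'=\bar X+b'$, and let $\Phi'_t$ be the density evaluated at $X'$. We have

$$\bar\Phi=\mathbb E^0[\Phi_t'\mid X],\qquad|\Phi_t-\Phi_t'|\le(\Phi_t+\Phi_t')\,|\log\Phi_t-\log\Phi_t'|.$$

By (2.5) it suffices to bound all moments of the difference of the logarithms.

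Write $I=[a,a']$, $f_s=\tilde f(X_s)$ and $f_s'=\tilde f(X'_s)$. Let $\Xi$ be one plus the sum of the Hölder constants of order $0.4$ of $X$ and $X'$ on $[0,4r]$. All moments of $\Xi$ are bounded. The contributions of $[0,a]$ to the two logarithms coincide.

*The window.* For $s\in I$ we have $\|X_s-X_a\|_\infty\lesssim\Xi h^{0.4}$. By (2.1) the two delayed times differ by $\lesssim\Xi h^{0.4}$, so $|f_s-f_a|\lesssim\Xi^2h^{0.16}$. Decompose

$$\int_If_s\,dX(s)=f_a\big(X(a')-X(a)\big)+\int_I(f_s-f_a)\,dX(s).$$

The first term is the same for $X$ and $X'$. The second has $L^p$-norm $\lesssim h^{0.66}$ by the Burkholder-Davis-Gundy inequality, and the same holds for $X'$ in its own filtration. The Lebesgue integrals over $I$ are $O(h)$.

*After the window.* On $[a',t]$ the two paths agree, and their increments form a Brownian motion in the joint filtration. Moreover,

$$\|X_s-X_s'\|_{L^2}\lesssim\Xi h^{0.9},\qquad|\tau(X_s)-\tau(X_s')|\lesssim\|X_s-X_s'\|_{L^1}\lesssim\Xi h^{1.4}.$$

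Moving the delayed time by $\Xi h^{1.4}$ changes the delayed value by $\lesssim\Xi^2h^{0.56}$. Consequently

$$|f_s-f_s'|\lesssim\Xi^2h^{0.56}+\Xi h^{0.4}\,\mathbf 1\{s-\tau(X_s)\in I\}.$$

By (2.2), the variable $(\int_{a'}^t|f_s-f_s'|^2ds)^{1/2}$ has $L^p$-norm $\lesssim h^{0.56}+h^{0.65}$. This controls the difference of the stochastic integrals. Since $\tilde f$ is bounded, it also controls the difference of the Lebesgue integrals. $\square$

The signal carried by the displacement is

$$\Psi(\varphi,u):=D(\varphi)\,\Lambda\Big(\frac{u-\tau(\varphi)}h\Big).$$

**3.2. Proposition.** *Let $G$ be a bounded functional of $(\bar X(s),s\le t)$ that vanishes unless $\max_{[-r,t]}|\bar X|\le K+1$, and put $V=G\mathbf 1_{\Omega_0}$. For every $q>1$,*

$$\Big|\mathbb E[V\Delta f(X_t)]-\frac h2\mathbb E[V\Psi(X_t,u)]\Big|\lesssim h^{1.06}\|V\|_q,\tag{3.1}$$

$$\mathbb E[|V|\Delta^2]\lesssim h\,\mathbb E|V|+h^{1.06}\|V\|_q.\tag{3.2}$$

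*Proof.* Where $V\ne0$, the path is bounded by $K+2$. Thus $f(X_t)$ is bounded there, and $\mathbb E$ may be replaced by $\mathbb E^0[\,\cdot\,\Phi_t]$. Since $\|\Delta\|_p\lesssim h^{1/2}$, Lemma 3.1 and Hölder's inequality allow us to replace $\Phi_t$ by $\bar\Phi$ in all four expectations. The error is $\lesssim h^{1.06}\|V\|_q$.

After this replacement, (3.2) follows from the independence of $b$ and $\bar X$ together with $\mathbb E^0\Delta^2=h/2$.

For (3.1) put $\bar\tau=\tau(\bar X_t)$. As in the preceding proof, $|\tau(X_t)-\bar\tau|\lesssim\Xi h^{1.4}$, and therefore

$$X(t-\tau(X_t))=\bar X(t-\bar\tau)+b(t-\bar\tau)+O(\Xi^2h^{0.56}).$$

Since $B,\partial_yB\in\mathcal L$ and $\|b\|_\infty\lesssim\Xi h^{0.4}$, Taylor's formula gives

$$f(X_t)=f(\bar X_t)+D(\bar X_t)\,b(t-\bar\tau)+O(\Xi^2h^{0.56}).$$

The remainder contributes $\lesssim h^{1.06}\|V\|_q$.

Now condition on $\bar X$. By symmetry, $\mathbb E^0[\Delta\mathbf 1_{\Omega_0}]=0$. The covariance of the Brownian bridge and the exponential smallness of $\mathbb P^0(\Omega_0^c)$ give, uniformly in $z$,

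$$\mathbb E^0[\Delta\,b(t-z)\mathbf 1_{\Omega_0}]=\frac h2\Lambda\Big(\frac{u-z}h\Big)\mathbb P^0(\Omega_0)+O(h^2).$$

As $\|G\|_q\le2\|V\|_q$, we obtain

$$\mathbb E^0[V\Delta f(X_t)\bar\Phi]=\frac h2\mathbb E^0[V\Psi(\bar X_t,u)\bar\Phi]+O(h^{1.06}\|V\|_q).$$

Finally, $|\Psi(\bar X_t,u)-\Psi(X_t,u)|\lesssim\Xi^2h^{0.4}$, which proves (3.1). $\square$

## 4 Convergence results

Proposition 3.2 suggests fitting the function $\Psi$ by least squares.

**4.1. Definition.** A *candidate* is a measurable map $\sigma:\mathcal C\to[r_0/2,r-r_0/2]$ such that $|\sigma(\varphi)-\sigma(\psi)|\le L\|\varphi-\psi\|_{L^1}$ whenever $\varphi(0)=\psi(0)$. A *weight* is a function $w\in\mathcal L$ with $|w|\le L$. For $\theta=(h,\sigma,w)$ put

$$\Psi_\theta(\varphi,u):=w\big(\varphi,\varphi(-\sigma(\varphi))\big)\,\Lambda\Big(\frac{u-\sigma(\varphi)}h\Big).$$

For $t\in I_k$ and $u\in U$, form $\bar X$ and $\Omega_0$ as in section 3. Let $\bar\chi(t,u)$ be the cut-off $\chi(t)$ computed from $\bar X$, multiplied by $\mathbf 1_{\Omega_0}\mathbf 1_J(X(t))$. Define

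$$Z(t):=\frac1h\int_U\bar\chi(t,u)\Psi_\theta(\bar X_t,u)\Delta(t,u)\,du,\qquad\rho(t):=\frac14\int_U\bar\chi(t,u)\Psi_\theta(\bar X_t,u)^2du.$$

The *contrast* is

$$M(\theta):=\frac4{nh\delta}\sum_{k<n}Y_k,\qquad Y_k:=\int_{I_k}Z(t)\,dX(t)-\int_{I_k}\rho(t)\,dt.$$

The contrast is a function of the observed path. The candidate is evaluated on $\bar X$ so that it does not react to the displacement by which it is multiplied.

The corresponding loss is

$$\ell_\theta(\varphi):=\frac1h\int_U\big(\Psi_\theta(\varphi,u)-\Psi(\varphi,u)\big)^2du.$$

It is uniformly bounded. Since $\int\Lambda^2=\frac23$ and $\Lambda$ is Lipschitz with support $[-1,1]$,

$$\tfrac23D^2\,\mathbf 1\{|\sigma-\tau|\ge2h\}\le\ell_\theta\lesssim\big|w(\varphi,\varphi(-\sigma))-D\big|^2+\min\Big(\frac{|\sigma-\tau|}h,1\Big).\tag{4.1}$$

**4.2. Theorem.** *There are constants $C,c'>0$ such that, for every $\theta$ with $h^2\le\delta$ and every $\eta\in(0,1]$,*

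$$\mathbb P\Big(\big|M(\theta)-\Pi_J(\tfrac23D^2-\ell_\theta)\big|>\eta+Ch^{0.05}\Big)\le2e^{-c'\eta^2Th\delta}.$$

*Proof.* Consider one block and put $V(t,u)=\bar\chi(t,u)\Psi_\theta(\bar X_t,u)$. This variable has the form required in Proposition 3.2.

On $\Omega_0$ we have $|\sigma(\bar X_t)-\sigma(X_t)|\le2Lh$. Therefore

$$|V(t,u)|\le L\,\mathbf 1_J(X(t))\,\mathbf 1\{|u-\sigma(X_t)|\le(2L+1)h\}.\tag{4.2}$$

Choose $q$ with $1-1/q=1/300$. By Jensen's inequality, (4.2) and $h\delta\ge h^3$,

$$\int_U\|V(t,u)\|_q\,du\lesssim(h\delta)^{1/q}\le h^{0.99}\delta.\tag{4.3}$$

*The mean.* The process $Z$ is bounded by (4.2), so its integral against $W$ is centred. By (3.1) and (4.3),

$$\frac4{h\delta}\mathbb EY_k=\frac1{h\delta}\int_{I_k}\int_U\mathbb E\Big[\bar\chi\cdot\big(2\Psi_\theta(\bar X_t,u)\Psi(X_t,u)-\Psi_\theta(\bar X_t,u)^2\big)\Big]du\,dt+O(h^{0.05}).$$

Replace $\bar X_t$ by $X_t$ and $\bar\chi$ by $\chi(t)\mathbf 1_J(X(t))$. On $\Omega_0$, the Lipschitz conditions show that the integrand changes by $\lesssim\Xi^2h^{0.4}$. Outside $\Omega_0$ the same bound is trivial, since there $\Xi h^{0.4}\gtrsim1$.

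Both integrands vanish outside the set in (4.2), and they vanish unless the path is bounded by $K+2$. By Hölder's inequality, the replacement therefore costs $\lesssim h^{0.4}\delta^{-1/300}\le h^{0.05}$. Using $2\Psi_\theta\Psi-\Psi_\theta^2=\Psi^2-(\Psi_\theta-\Psi)^2$ and summing over the blocks, we obtain

$$\frac4{nh\delta}\sum_{k<n}\mathbb E[Y_k\mid\mathcal F_{t_k}]=\Pi_J(\tfrac23D^2-\ell_\theta)+O(h^{0.05}).\tag{4.4}$$

*The fluctuation.* Let $Q=\int_{I_k}Z^2dt$, so that $Q\lesssim1$. By (4.2) and the Cauchy-Schwarz inequality, $Z^2\lesssim h^{-1}\int_U|V|\Delta^2du$. Then (3.2), (2.5) and (4.3) give $\mathbb EQ\lesssim h\delta$.

Write $Y_k=\int_{I_k}Z\,dW+A$. The drift is bounded where $Z\ne0$, so $|A|\lesssim Q^{1/2}+\int_{I_k}\rho\,dt$. Moreover, $\rho\lesssim h$ and $\mathbb E\int_{I_k}\rho\,dt\lesssim h\delta$. Hence $A$ is bounded and $\mathbb EA^2\lesssim h\delta$.

For integers $p\ge2$, the Burkholder-Davis-Gundy inequality bounds the $p$-th absolute moment of the stochastic integral by $(Cp)^{p/2}\mathbb EQ^{p/2}$. Since $Q$ is bounded, it follows that $\mathbb E|Y_k|^p\le p!\,C^ph\delta$ for a larger $C$. Expanding the exponential yields

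$$\mathbb E\,e^{\lambda(Y_k-\mathbb EY_k)}\le e^{C\lambda^2h\delta}$$

for $|\lambda|$ below a fixed constant, with $C$ enlarged once more. This bound holds conditionally on $\mathcal F_{t_k}$ for every $k$. Iterate it over the blocks and apply Chernoff's inequality, taking $|\lambda|$ to be a small multiple of $\eta$. Together with (4.4), this proves the theorem. $\square$

## 5 Construction of the estimator

Let $\mathcal H$ be a finite set of bandwidths and $\mathcal W$ a finite set of weights. For each $h\in\mathcal H$, let $\mathcal T_h$ be a finite set of candidates. Consider all $\theta=(h,\sigma,w)$ with $h\in\mathcal H$, $\sigma\in\mathcal T_h$ and $w\in\mathcal W$. Among those satisfying

$$M(\theta)\ge\max_{\theta'}M(\theta')-\eta,\tag{5.1}$$

choose one with the smallest bandwidth and call it $\hat\theta=(\hat h,\hat\sigma,\hat w)$.

**5.1. Theorem.** *Let $K_0\ge1$ and $\varepsilon\in(0,1)$. There are positive constants $K,\eta,c,h_*$ and a finite set $\mathcal W$, depending only on $K_0$, $\varepsilon$ and $\mathcal P$, such that $\mathbb P(\mathcal G^c)\le\varepsilon$ and the following holds throughout $\mathcal P$.*

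*Let $J\subset[-K_0,K_0]$ be an interval of length $\delta$. Assume that*

$$h\le\min(h_*,\delta^{1/2}),\qquad\log|\mathcal T_h|\le cTh\delta\qquad\text{for all }h\in\mathcal H,\tag{5.2}$$

*and that some $h_0\in\mathcal H$ and $\sigma_0\in\mathcal T_{h_0}$ satisfy*

$$\nu_J\big(\min(|\sigma_0-\tau|/h_0,1)\big)\le c.\tag{5.3}$$

*Then on $\mathcal G$, outside an event of probability at most $2|\mathcal W|\sum_{h\in\mathcal H}e^{-cTh\delta}$,*

$$\hat h\le h_0\qquad\text{and}\qquad\nu_J\big(|\hat\sigma-\tau|\ge2\hat h\big)\le\varepsilon.$$

*Proof.* By (2.6) we can choose $K$ so that $\mathbb P(\mathcal G^c)\le\varepsilon$ and $\nu_x(\mathcal C_K^c)\le\varepsilon/3$ for $|x|\le K_0$. Choose $a>0$ with $\omega(K_0,a)\le\varepsilon/3$. On $\mathcal G$, Lemma 2.4 and (4.1) give, for every $\theta$,

$$\nu_J(|\sigma-\tau|\ge2h)\le\tfrac23\varepsilon+Ca^{-2}\,\Pi_J(\ell_\theta)^{1/2}.\tag{5.4}$$

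Fix $\eta\le1$ so that the right side is at most $\varepsilon$ whenever $\Pi_J(\ell_\theta)\le2\eta$.

Next we choose the weights. For $\gamma\in(0,1)$, take a compact set $\mathcal K\subset\mathcal C$ with $\nu_x(\mathcal K^c)\le\gamma$ for $|x|\le K_0$, and let $K'$ bound the norms of its elements. By the Arzelà-Ascoli theorem, a finite set $\mathcal W$ of weights approximates every weight within $\gamma$ on $\mathcal K\times[-K',K']$. Take $h_*$ so small that the elements of $\mathcal K$ oscillate by at most $\gamma$ on intervals of length $h_*$.

Let $w_0\in\mathcal W$ approximate $\partial_yB$, and put $\theta_0=(h_0,\sigma_0,w_0)$. By (4.1) and (5.3), $\nu_J(\ell_{\theta_0})\lesssim\gamma+c$. For sufficiently small $\gamma$ and $c$, Lemma 2.4 therefore gives

$$\Pi_J(\ell_{\theta_0})\le\eta/2.$$

Decrease $h_*$ and $c$ further so that, by Theorem 4.2, the inequality

$$\big|M(\theta)-\Pi_J(\tfrac23D^2-\ell_\theta)\big|\le\eta/4$$

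fails for a given $\theta$ with probability at most $2e^{-2cTh\delta}$. By (5.2) it then holds for all $\theta$ outside an event of the stated probability.

Put $m=\Pi_J(\frac23D^2)$, which does not depend on the bandwidth. All contrasts are at most $m+\eta/4$, while $M(\theta_0)\ge m-3\eta/4$. Thus $\theta_0$ satisfies (5.1), and so $\hat h\le h_0$. Furthermore, $M(\hat\theta)\ge m-7\eta/4$, which implies $\Pi_J(\ell_{\hat\theta})\le2\eta$. The assertion follows from (5.4). $\square$

The size of the class of feedbacks enters only through $|\mathcal W|$, which does not depend on $T$. This is why the unknown feedback does not affect the rates.

**5.2. Corollary.** *For $\varepsilon\in(0,1)$ there are an estimator $\hat\tau$ and a constant $C$ such that $\mathbb P(|\hat\tau-\tau|>C/T)\le2\varepsilon$ for all large $T$, uniformly over the members of $\mathcal P$ with constant delay.*

*Proof.* Take $J=[0,1]$ and assume $c\le1$. Apply Theorem 5.1 successively with the single bandwidths $h_j=2^{-j}h_*$, using grids of mesh $ch_j$ in $[r_0,r-r_0]$. At level $0$ the whole grid is used. At level $j\ge1$ we use the grid points within $5h_j$ of the preceding estimate.

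Suppose that the preceding error is less than $2h_{j-1}$. Then the list satisfies (5.3), has bounded size, and is one of a bounded number of deterministic lists. On $\mathcal G$, the new error is therefore less than $2h_j$ outside an event of probability $O(e^{-cTh_j})$.

Stop at the last $j$ with $Th_j\ge C_0$. For large $C_0$, condition (5.2) holds at every level, and the exceptional probabilities sum to at most $\varepsilon$. The final error is less than $4C_0/T$. $\square$

Fix $R,S>0$. For $\beta\ge1$, let $\mathcal P_\beta$ consist of the members of $\mathcal P$ with an explicit delay (1.2) whose Hölder norm of order $\beta$ on $[-R,R]$ is at most $S$.

**5.3. Theorem.** *For $\varepsilon\in(0,\frac12]$ there are an estimator $\hat\vartheta$ and a constant $C$ such that*

$$\limsup_{T\to\infty}\ \sup_{\mathcal P_\beta}\ \mathbb P\Big(\sup_{|x|\le R}|\hat\vartheta(x)-\vartheta(x)|>C\Big(\frac{\log T}T\Big)^{\frac\beta{\beta+1}}\Big)\le\varepsilon.$$

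*Proof.* Divide $[-R,R]$ into intervals $J$ of equal length $\delta$, where $\delta$ has order $(\log T/T)^{1/(\beta+1)}$. Use the single bandwidth $h=A\delta^\beta$ with a large constant $A$.

Let $x_J$ be the centre of $J$. Consider the polynomials $p$ in $x-x_J$ of degree less than $\beta$ whose coefficients lie in $T^{-1}\mathbb Z\cap[-S-1,S+1]$. The candidates are the maps $p(\varphi(0))$, truncated to $[r_0/2,r-r_0/2]$.

The logarithm of their number is $O(\log T)$, while $Th\delta\gtrsim A\log T$. Rounding the Taylor polynomial $p_J$ of $\vartheta$ gives a candidate within $O(\delta^\beta)$ of $\vartheta$ on $J$. For large $A$ and $T$, conditions (5.2) and (5.3) therefore hold, and the exceptional probability is at most $T^{-2}$ for each $J$.

On $\mathcal G$, outside the union of these events, the selected polynomial $\hat p_J$ satisfies $|\hat p_J-\vartheta|<2h$ on at least half of each $J$. The truncation is inactive on that set, and $|\hat p_J-p_J|\lesssim h$ there. By the Remez inequality, the supremum of a polynomial of fixed degree on an interval is at most a constant times its supremum on any subset of half the length. Hence $|\hat p_J-\vartheta|\lesssim h$ throughout $J$. Set $\hat\vartheta=\hat p_J$ on $J$. $\square$

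For threshold delays assume $r_0\le\frac12$ and $r\ge2+r_0$. For $s\ge1$, let $\mathcal V_s$ be the set of functions $v:\mathbb R\to[\frac12,2]$ with Lipschitz constant at most $S$ such that

$$v=1\text{ outside }[-R,R],\qquad\|v-1\|_{H^s(\mathbb R)}\le S.$$

We take $L$ so large that all these delays are admissible. The next lemma identifies the degree of illposedness.

**5.4. Lemma.** *There are constants $K_0\ge1$ and $c_0>0$ such that, with $J=[-K_0,K_0]$, all $v,\tilde v\in\mathcal V_1$ satisfy*

$$\nu\big(|\tau_v-\tau_{\tilde v}|^2\big)\lesssim\|v-\tilde v\|_{H^{-1}}^2,\qquad\nu_J\big(|\tau_v-\tau_{\tilde v}|\ge c_0\|v-\tilde v\|_{H^{-1}}\big)\ge c_0.$$

*Proof.* Put $g=v-\tilde v$ and $\Gamma(z)=\varphi(-z)$. The delay $\tau_v$ is a stopping time of the Brownian motion $\Gamma$. By (1.3),

$$A:=\int_0^{\tau_v}g(\Gamma)\,dz=\int_{\tau_v}^{\tau_{\tilde v}}\tilde v(\Gamma)\,dz.$$

Hence $|A|/2\le|\tau_v-\tau_{\tilde v}|\le2|A|$.

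*Upper bound.* Write $g=F-F''$, where $F\in C^2$ and $\|F\|_{H^1}=\|g\|_{H^{-1}}$. Itô's formula gives

$$A=\int_0^{\tau_v}F(\Gamma)\,dz-2\big(F(\Gamma(\tau_v))-F(\Gamma(0))\big)+2\int_0^{\tau_v}F'(\Gamma)\,d\Gamma.$$

We have $\|F\|_\infty\lesssim\|F\|_{H^1}$. The transition density at time $z$ is at most $z^{-1/2}$, so by the Markov property the second moment of $\int_0^rF'(\Gamma)^2dz$ is $\lesssim\|F'\|_{L^2}^4$. Thus

$$\sup_x\nu_x(A^4)\lesssim\|g\|_{H^{-1}}^4.\tag{5.5}$$

Since $A=0$ unless $\Gamma$ hits $[-R,R]$, it follows that

$$\nu_x(A^2)\lesssim\|g\|_{H^{-1}}^2\,e^{-(|x|-R)_+^2/4r}.\tag{5.6}$$

Integration over $x$ proves the first assertion.

*Lower bound.* We use the spectral formula for additive functionals of reversible processes (cf. [KipVar86]). Let $Y$ be $\Gamma$ run with the clock $\int v(\Gamma)\,dz$. Its generator $\mathcal A=(2v)^{-1}d^2/dx^2$ is selfadjoint in $L^2(v\,dx)$, and $A=\int_0^1(g/v)(Y(z))\,dz$. With the scalar product of that space,

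$$\begin{aligned}\int\nu_x(A^2)v(x)\,dx&=2\int_0^1(1-z)\langle g/v,e^{z\mathcal A}(g/v)\rangle\,dz\\&\gtrsim\langle g/v,(1-\mathcal A)^{-1}(g/v)\rangle\\&=\sup_{F\in H^1}\int\big(2gF-vF^2-\tfrac12F'^2\big)dx\ \gtrsim\ \|g\|_{H^{-1}}^2.\end{aligned}$$

The second line uses $\int_0^1(1-z)e^{-\lambda z}dz\gtrsim(1+\lambda)^{-1}$ for $\lambda\ge0$.

By (5.6), the lower bound persists when $x$ is restricted to a sufficiently large fixed interval $J$. The Paley-Zygmund inequality and (5.5) now give the second assertion. $\square$

**5.5. Theorem.** *Let $\bar s\ge1$ and $\varepsilon>0$. There are statistics $\hat v,\hat h$ and a constant $C$ with the following property. For all large $T$, all $s\in[1,\bar s]$ and all members of $\mathcal P$ with delay $\tau_v$, $v\in\mathcal V_s$, the inequalities*

$$\|\hat v-v\|_{H^{-1}}\le C\hat h,\qquad\hat h\le CT^{-\frac{s+1}{s+2}},\qquad\|\hat v-v\|_{L^2}\le CT^{-\frac s{s+2}}$$

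*hold with probability at least $1-2\varepsilon$.*

*Proof.* We may assume $\varepsilon<c_0$. Take $J$ from Lemma 5.4. For the integers $j\ge0$ with $s_j:=1+j/\log T\le\bar s$, put

$$h_j=AT^{-(s_j+1)/(s_j+2)}.$$

Let $\mathcal T_{h_j}$ consist of the delays belonging to a minimal $ah_j$-net of $\mathcal V_{s_j}$ in $H^{-1}$, chosen inside $\mathcal V_{s_j}$.

Fix $a$ small. By the first part of Lemma 5.4, condition (5.3) then holds at the bandwidth $h_j$ whenever $v\in\mathcal V_{s_j}$. The entropy bound for Sobolev balls on a bounded interval [BirSol67] gives

$$\log|\mathcal T_{h_j}|\lesssim(ah_j)^{-1/(s_j+1)}=(aA)^{-1/(s_j+1)}\,T^{1/(s_j+2)}.$$

Since $Th_j=AT^{1/(s_j+2)}$, condition (5.2) holds for large $A$ and $T$. The exceptional probability in Theorem 5.1 tends to zero.

Let $\hat v$ be the selected velocity. On the event of Theorem 5.1, the second part of Lemma 5.4 forces $c_0\|\hat v-v\|_{H^{-1}}<2\hat h$.

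Let $j$ be the largest index with $s_j\le s$. Then $\hat h\le h_j$, and since the classes are nested, both $\hat v$ and $v$ lie in $\mathcal V_{s_j}$. Interpolation gives

$$\|\hat v-v\|_{L^2}\le\|\hat v-v\|_{H^{-1}}^{s_j/(s_j+1)}(2S)^{1/(s_j+1)}\le CT^{-s_j/(s_j+2)}.$$

As $0\le s-s_j<1/\log T$, replacing $s_j$ by $s$ changes only the constants. $\square$

The first inequality is the confidence statement announced in the introduction. The ball of radius $C\hat h$ has the required coverage on all of $\mathcal V_1$, and its radius shrinks at the rate belonging to the true smoothness.

## 6 Asymptotic lower bounds

In this section $B$ is any bounded feedback, known to the statistician, and the initial segment is zero. Let $\mathbb P_\tau$ be the law of the observation.

An example is

$$B(\varphi,y)=\tanh y-2\tanh\varphi(0).\tag{6.1}$$

For this feedback $\cosh(x/2)$ is a Lyapunov function whatever the delay, and $\partial_yB$ is bounded below on bounded sets. Thus (2.3) and (2.4) hold uniformly in $\tau$ for suitable $L$ and $\omega$. With these constants, all laws constructed below from (6.1) belong to $\mathcal P$.

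**6.1. Lemma.** *Let $\tau$ and $\tau'$ be admissible delays that are stopping times of $z\mapsto\varphi(-z)$. Suppose that they agree unless $\varphi(0)$ lies in an interval $J$ of length $\delta\le\infty$. Then the Kullback-Leibler divergence satisfies*

$$\mathrm{KL}(\mathbb P_\tau,\mathbb P_{\tau'})\lesssim1+T\big(\min(\delta,1)\,\nu(|\tau-\tau'|^2)\big)^{1/2}.$$

*Proof.* Put $F(\varphi)=(\varphi(-\tau(\varphi))-\varphi(-\tau'(\varphi)))^2$. Girsanov's theorem and the bounds on $B$ give

$$\mathrm{KL}(\mathbb P_\tau,\mathbb P_{\tau'})\lesssim1+\int_{3r}^T\mathbb E_\tau F(X_t)\,dt.$$

Cover $[3r,T]$ by intervals of length $r$, and condition on the past at time $3r$ before each of them. The drift is bounded, so no cut-off is needed. As in Lemma 2.4, the Cauchy-Schwarz inequality and (2.5) bound the contribution of one interval by a constant times $(\min(\delta,1)\nu(F^2))^{1/2}$. The Burkholder-Davis-Gundy inequality under $\nu_x$ gives $\nu(F^2)\lesssim\nu(|\tau-\tau'|^2)$. $\square$

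**6.2. Theorem.** *For $\beta,s\ge1$ there is a constant $c>0$ such that*

$$\liminf_{T\to\infty}\ \inf_{\hat\vartheta}\ \sup_\vartheta\ \mathbb P_\vartheta\Big(\sup_{|x|\le R}|\hat\vartheta(x)-\vartheta(x)|\ge c\Big(\frac{\log T}T\Big)^{\frac\beta{\beta+1}}\Big)\ge\frac12,$$

$$\liminf_{T\to\infty}\ \inf_{\hat v}\ \sup_{v\in\mathcal V_s}\ \mathbb P_{\tau_v}\Big(\|\hat v-v\|_{L^2}\ge cT^{-\frac s{s+2}}\Big)\ge\frac12.$$

*The infima are taken over all estimators. In the first line, $\vartheta$ ranges over the admissible explicit delays whose Hölder norm of order $\beta$ is at most $S$, where $S>r$.*

*Proof.* We use Fano's method in the following form [Tsy09, Thm. 2.5]. Suppose that $N+1$ parameters have mutual distances at least $2d$, and that the divergences from the first of them are at most $\frac1{10}\log N$. Then, for large $N$, every estimator errs by at least $d$ with probability at least $\frac12$ under one of these parameters.

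Fix a nonzero function $\psi\in C_c^\infty((0,1))$ with $\int\psi=0$, and let $a>0$ be small.

*Explicit delays.* Put $\delta=(\log T/T)^{1/(\beta+1)}$. Choose $N$ disjoint intervals $[x_j,x_j+\delta]\subset[-R,R]$, with $N$ of order $\delta^{-1}$. Take

$$\vartheta_0=r/2,\qquad\vartheta_j(x)=r/2+a\delta^\beta\psi\big((x-x_j)/\delta\big).$$

These functions belong to the class, and their mutual distances are $\gtrsim a\delta^\beta$. By Lemma 6.1, the divergences from $\vartheta_0$ are

$$\lesssim1+aT\delta^{\beta+1}=1+a\log T.$$

Since $\log N$ has order $\log T$, the first bound follows for small $a$.

*Threshold delays.* Put $m=\lfloor T^{1/(s+2)}\rfloor$, and choose a number of order $m$ of disjoint intervals $[x_j,x_j+1/m]\subset[-R,R]$. For binary vectors $e$ define

$$v_e(x)=1+am^{-s}\sum_je_j\,\psi\big(m(x-x_j)\big).$$

For small $a$ these functions lie in $\mathcal V_s$. The Varshamov-Gilbert lemma [Tsy09, Lemma 2.9] provides $N+1$ of them, including $v_0=1$, with $\log N\gtrsim m$ and mutual $L^2$-distances $\gtrsim am^{-s}$.

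Because $\int\psi=0$, the function $v_e-1$ has a primitive of $L^2$-norm $\lesssim am^{-s-1}$. This bounds its $H^{-1}$-norm. By Lemmas 5.4 and 6.1, the divergences from $v_0$ are

$$\lesssim1+aTm^{-s-1}\lesssim1+am.$$

The second bound follows for small $a$. $\square$

**6.3. Remark.** The drift itself has no polynomial rate over $\mathcal P$, even when the delay is a known constant. To see this, fix $d\in\mathbb N$ and orthonormal functions $g_1,\dots,g_d\in L^2([-r,0])$. Add to (6.1) a function of the vector $(\langle\varphi,g_1\rangle,\dots,\langle\varphi,g_d\rangle)$, which has a positive continuous density under $\nu_{[0,1]}$.

Let this function consist of $m^d$ disjoint bumps in the unit cube, of width $1/m$ and height $a/m$, each switched on or off. For small $a$ the resulting equations belong to $\mathcal P$, with $L$ and $\omega$ independent of $d$. Their divergences are $\lesssim Ta^2m^{-2}$. With $m$ of order $T^{1/(d+2)}$, the argument above gives the lower bound $T^{-1/(d+2)}$ for estimating $f$ in $L^2(\nu_{[0,1]})$, and $d$ is arbitrary.

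## References

**BirSol67:** M. Sh. Birman, M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sbornik 73, 1967

**GushKüch11:** A. A. Gushchin, U. Küchler, *On estimation of delay location*, Stat. Inference Stoch. Process. 14, 2011

**HKWW06:** F. Hartung, T. Krisztin, H.-O. Walther, J. Wu, *Functional differential equations with state-dependent delays: theory and applications*, Handbook of Differential Equations: Ordinary Differential Equations 3, Elsevier, 2006

**HRY13:** M. Hoffmann, M. Rosenbaum, N. Yoshida, *Estimation of the lead-lag parameter from non-synchronous data*, Bernoulli 19, 2013

**KipVar86:** C. Kipnis, S. R. S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, Comm. Math. Phys. 104, 1986

**KorTsy93:** A. P. Korostelev, A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Lecture Notes in Stat. 82, Springer, 1993

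**KüchKuto00:** U. Küchler, Yu. A. Kutoyants, *Delay estimation for some stationary diffusion-type processes*, Scand. J. Statist. 27, 2000

**Kuto21:** Yu. A. Kutoyants, *On multi-step estimation of delay for SDE*, Bernoulli 27, 2021

**Li89:** K.-C. Li, *Honest confidence regions for nonparametric regression*, Ann. Statist. 17, 1989

**MSMC23:** T. Monsel, O. Semeraro, L. Mathelin, G. Charpiat, *Time and state dependent neural delay differential equations*, arXiv:2306.14545, 2023

**Reiss00:** M. Reiß, *Minimax rates for nonparametric estimation of the drift functional in affine stochastic delay equations*, preprint, Humboldt-Universität Berlin, 2000; journal version in Stat. Inference Stoch. Process. 5, 2002

**Reiss04:** M. Reiß, *Estimating the delay time in affine stochastic delay differential equations*, Int. J. Wavelets Multiresolut. Inf. Process. 2, 2004

**Reiss05:** M. Reiß, *Adaptive estimation for affine stochastic delay differential equations*, Bernoulli 11, 2005

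**RobVaart06:** J. Robins, A. van der Vaart, *Adaptive nonparametric confidence sets*, Ann. Statist. 34, 2006

**Siefert07:** M. Siefert, *Practical criterion for delay estimation using random perturbations*, Phys. Rev. E 76, 2007

**Tsy09:** A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009
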